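# Trapping at Local Minima in Potential Games: A Sharp Connectivity Threshold for Communication-Based Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Noisy gradient play combined with the push-sum protocol is known to escape repelling local minima of a potential with a bounded Lipschitz gradient, provided the communication graphs are strongly connected over windows of bounded length. This paper determines how fast the windows may grow. We consider $N\ge2$ agents, step sizes $t^{-\nu}$ with $1/2<\nu\le1$, bounded centered nondegenerate i.i.d. noise, and deterministic graphs with windows of length $\rho\log t/\log N!+O(1)$. For every $\rho>\nu/2$ and every such noise, we construct a game and a graph sequence in which, from every initial state, the joint action converges with positive probability to a strongly repelling local minimum of the potential. For $\rho<\nu/2$ this is impossible. Continuous second derivatives double the admissible window length: for all $\rho<\nu$ the algorithm avoids the points near which the potential is $C^2$ and at which the Hessian has a positive eigenvalue. For $\rho>\nu$ the actions can be unbounded. For windows of fixed length $S$, the example holds the agents near the minimum for $(N!)^{(2/\nu-\epsilon)S}$ iterations, with probability bounded below independently of $S$. The constant $2/\nu$ is optimal when $\nu<1$.

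## I. Introduction

A team of $N$ agents, each controlling one real variable, often has to solve

$$\phi(a_1,\dots,a_N)\to\max$$

without a coordinator. One approach is to give the agents utilities that form a potential game [3] with potential $\phi$, and to let them learn. If $\phi$ is not concave, reaching a critical point is not enough, because that point may be a local minimum.

Tatarenko [1], building on [2], proposed a *communication-based algorithm* for this problem. Each agent estimates the joint action by the push-sum protocol [4], [5], follows her own partial derivative at this estimate, and adds noise. Theorem 5 of [1] states that the noise drives the agents away from repelling critical points. Its distinctive feature is that $\phi$ needs only a Lipschitz gradient. The network assumption is that any $S$ consecutive communication graphs have a strongly connected union, for a fixed $S$. We ask how far this assumption can be relaxed, and whether the absence of second derivatives has a price.

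For unperturbed push-sum averaging, Olshevsky, Paschalidis and Spiridonoff [6] showed that windows of length about $\log t/(2N\log N)$ are admissible. For the perturbed protocol, Nedić and Olshevsky [5] bound the amplification of perturbations by a quantity of order $SN^{2NS}$. Lower bounds for optimization over static and time-varying digraphs appear in [7], [8]. They concern rates of convergence, and do not address which critical point is reached.

Avoidance of unstable points by stochastic approximation goes back to [9], [10], and we use its recent form due to Raimond and Tarrès [11]. Saddle avoidance from a generic initial point is studied in [12], [13]. In the opposite direction, [14], [15] give nonsmooth functions on which the centralized stochastic subgradient method converges to a non-optimal critical point despite the noise. Our potential has a Lipschitz gradient, and the centralized method avoids its minimum almost surely. The trap is created by the network.

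Let the step size be $t^{-\nu}$, and let the window at time $t$ have length $\rho\log t/\log N!+O(1)$. Under the assumptions of Section III we prove the following.

1. For every $\rho>\nu/2$, some game and some deterministic graph sequence make a strongly repelling local minimum attract the agents with positive probability (Theorem 3).
2. For $\rho<\nu/2$, strongly repelling points are avoided almost surely. If $\nu=1$, this holds for every repelling point in the sense of [1] (Theorem 4).
3. For $\rho<\nu$, nondegenerate minima and strict saddles of $C^2$ potentials are avoided. For $\rho>\nu$, the actions can be unbounded (Theorem 5).
4. With the fixed windows of [1], trapping can last $(N!)^{(2/\nu-\epsilon)S}$ iterations. For $\nu<1$ and strongly repelling points, the constant $2/\nu$ is optimal (Theorem 6).

The example works as follows. One-way links drain the push-sum weight of agent $N$ to about $(N!)^{-S}$, and then the network falls silent for a short time. Her noise is now divided by a tiny weight, so her estimate performs a random walk around the true average state. She therefore reads a smoothed partial derivative, while the others read almost exact ones. Without second derivatives, this smoothing can change the linearized dynamics however small its radius is. We design the potential so that her readings act as a stabilizing feedback for all $N$ coordinates.

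Section II collects the tools, and Section III describes the game and the algorithm. Section IV constructs the trap, and Section V proves the matching positive results. Section VI treats fixed windows, and Section VII concludes. The payoff-based algorithm of [1] is not considered.

**Notation.** We write $[N]=\{1,\dots,N\}$. The Euclidean norm and dot product are $\|\cdot\|$ and $(\cdot,\cdot)$, and $\mathbf u_1,\dots,\mathbf u_N$ is the standard basis. The $k$th coordinate of $\mathbf z$ is $z_k$ or $[\mathbf z]_k$. The letters $c,C$ denote positive deterministic constants that may change from line to line. Throughout, $N\ge2$ and $\gamma(t)=t^{-\nu}$ with $1/2<\nu\le1$.

## II. Preliminaries

### A. Stochastic Approximation

We quote two results on processes adapted to a filtration $\{\mathcal F_t\}$.

**Theorem 1** ([16]). *Let $V(t),Z(t)\ge0$ be adapted, and let $b(t)\ge0$ be deterministic and summable. If $\mathbb E[V(t+1)\mid\mathcal F_t]\le V(t)-Z(t)+b(t)$ for all $t$, then almost surely (a.s.) $V(t)$ converges and $\sum_tZ(t)<\infty$.*

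The next statement is a special case of Theorem 2.2.1 and Proposition 2.2.2 in [11].

**Theorem 2** ([11]). *Equip $\mathbb R^N$ with any inner product $\langle\cdot,\cdot\rangle$. Consider an adapted process*

$$\mathbf X(t+1)=\mathbf X(t)+\gamma(t+1)\,[\mathbf f(\mathbf X(t))+\mathbf r(t)+\boldsymbol\zeta(t)].$$

*Let $\mathbf r(t)$ be $\mathcal F_t$-measurable with $\|\mathbf r(t)\|=O(t^{-b})$. Let the $\boldsymbol\zeta(t)$ be bounded, centered, identically distributed and not a.s. zero, with $\boldsymbol\zeta(t)$ independent of $\mathcal F_t$. Then $\Pr\{\mathbf X(t)\to\mathbf 0\}=0$ in each of the following cases:*

1. *$\langle\mathbf f(\mathbf z),\mathbf z\rangle\ge0$ near $\mathbf 0$, and $b>1/2$;*
2. *$\langle\mathbf f(\mathbf z),\mathbf z\rangle\ge c\langle\mathbf z,\mathbf z\rangle$ near $\mathbf 0$, and $b>\nu/2$.*

### B. Push-Sum Protocol with Growing Windows

Let $G(t)=([N],E(t))$, $t\ge0$, be a deterministic sequence of digraphs containing all self-loops. An edge $(j,i)$ means that $j$ sends to $i$. The out-degree of $j$ is $d_j(t)$.

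**Definition 1.** Let $S(t)$ be a nondecreasing sequence of positive integers. The graphs are *$S(\cdot)$-strongly connected* if, for every $t$, the union of $G(t),\dots,G(t+S(t)-1)$ is strongly connected. They have *window exponent* $\rho\ge0$ if this holds with

$$S(t)=\Big\lceil S_0+\rho\,\frac{\log(t+1)}{\log N!}\Big\rceil$$

for some constant $S_0\ge1$.

The assumption in [1] is the case $\rho=0$.

Let $A(t)$ be the column-stochastic matrix with $A_{ij}(t)=1/d_j(t)$ for $(j,i)\in E(t)$, and zero entries elsewhere. Starting from $y_i(0)=1$ and vectors $\mathbf x_i(0)$, the perturbed push-sum protocol is

$$
\begin{aligned}
\mathbf w_i(t+1)&=\sum_jA_{ij}(t)\mathbf x_j(t),& y_i(t+1)&=\sum_jA_{ij}(t)y_j(t),\\
\hat{\mathbf a}_i(t+1)&=\frac{\mathbf w_i(t+1)}{y_i(t+1)},& \mathbf x_i(t+1)&=\mathbf w_i(t+1)+\mathbf e_i(t+1).
\end{aligned}\tag{1}
$$

The weights always satisfy $\sum_iy_i(t)=N$. Put $\bar{\mathbf x}(t)=\frac1N\sum_i\mathbf x_i(t)$ and $\mathbf e_i(0)=\mathbf x_i(0)$. Let $\Phi(t,s)=A(t-1)\cdots A(s)$, with $\Phi(s,s)=I$. Iterating (1) gives

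$$\hat{\mathbf a}_i(t+1)-\bar{\mathbf x}(t)=\sum_{s=0}^t\sum_j\Big(\frac{\Phi_{ij}(t+1,s)}{y_i(t+1)}-\frac1N\Big)\mathbf e_j(s).\tag{2}$$

Let $\omega(t,s)$ be the maximum over $i,j$ of the absolute value of the coefficient in (2). To locate the threshold we need a bound on $\omega$ with the correct exponential dependence on $S$. The proof combines the weighted quadratic comparison function of [17] with Nash's method for heat kernel bounds [18].

**Lemma 1.** *Let the graphs be $S(\cdot)$-strongly connected, and put $\Lambda(t)=24N^3S(t)^2(N!)^{S(t)}$. Then for $0\le s\le t$,*

$$\omega(t,s)\le\frac{\Lambda(t)}{t+1-s}\exp\Big(-\frac{t+1-s}{\Lambda(t)}\Big).$$

*Proof.* Fix $t$ and $i$. Write $S=S(t)$ and $\delta=(N!)^{-S}$.

We first show that $y_i(t')\ge\delta$ for $t'\le t+1$. Follow the $i$th row of $\Phi(t',s)$ as $s$ decreases from $t'$ to $0$. Each step replaces entry $j$ by the average of the entries at the out-neighbors of $j$. The support of the row never shrinks. Until it equals $[N]$, it grows at least once in every $S$ steps, since some edge enters it in each window.

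Suppose the support has size $b$. A node with $k\ge1$ out-neighbors in it has out-degree at most $k+N-b$. Hence one step reduces the smallest positive entry by a factor of at most $(k+N-b)/k\le N-b+1$. Every positive entry is therefore at least

$$\prod_{b=1}^{N-1}(N-b+1)^{-S}=\delta .$$

Thus $y_i(t')=\sum_j\Phi_{ij}(t',0)\ge\delta$, and the same holds for every agent.

Now put

$$v_j(s)=\frac{\Phi_{ij}(t+1,s)}{y_i(t+1)}-\frac1N,\qquad K(s)=\max_j|v_j(s)|,\qquad J(s)=\sum_jy_j(s)v_j(s)^2.$$

We have $\sum_jy_jv_j=0$ and $\sum_jy_j|v_j|\le2$. Consequently $J\le2K$ and $J\le NK^2$. Since $v_j(s)$ is the average of $v_k(s+1)$ over the out-neighbors $k$ of $j$, we also have $K(s)\le K(s+1)\le1/\delta$ and

$$J(s+1)-J(s)=\sum_{(j,k)\in E(s)}\frac{y_j(s)}{d_j(s)}\big(v_k(s+1)-v_j(s)\big)^2 .$$

For $s+S\le t+1$, form the undirected graph on $[N]\times\{s,\dots,s+S\}$ that joins $(j,r)$ to $(k,r+1)$ whenever $(j,k)\in E(r)$. It is connected and has at most $2NS$ vertices. The largest and smallest entries of $v(s+S)$ differ by at least $K(s+S)$, because their weighted mean is zero. Applying the Cauchy–Schwarz inequality along a simple path between them gives

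$$J(s+S)-J(s)\ge\kappa K(s+S)^2,\qquad\kappa=\frac{\delta}{2N^2S}.$$

Let $J_n,K_n$ be the values at time $t+1-nS$. As long as these times are nonnegative,

$$J_n-J_{n+1}\ge\kappa K_n^2\ge\kappa\max\{J_n^2/4,\;J_n/N\}.$$

It follows that $J_n\le4/(\kappa n)$, that $J_{2n}\le e^{-\kappa n/N}J_n$, and that $n\kappa K_{3n}^2\le J_{2n}$. Therefore

$$K_{3n}\le\frac{2}{\kappa n}e^{-\kappa n/(2N)}.$$

Take $n=\lfloor(t+1-s)/(3S)\rfloor$. If $n\ge1$, then $K(s)\le K_{3n}$ and $n\ge(t+1-s)/(6S)$, which gives the claim because $\Lambda(t)=12NS/\kappa$. If $n=0$, the claim follows from $K(s)\le1/\delta$. ∎

Suppose that $\|\mathbf e_i(t)\|\le C\gamma(t)$ for $t\ge1$. Splitting (2) at $s=t/2$ gives, for $t\ge2$,

$$\max_i\|\hat{\mathbf a}_i(t+1)-\bar{\mathbf x}(t)\|\le C\Lambda(t)\big(t^{-\nu}\log t+e^{-t/(2\Lambda(t))}\big),\tag{3}$$

where $C$ does not depend on the graphs. For a window exponent $\rho<1$ we have $\Lambda(t)=O(t^\rho\log^2t)$. Hence

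$$\max_i\|\hat{\mathbf a}_i(t+1)-\bar{\mathbf x}(t)\|=O(t^{\rho-\nu}\log^3t),\qquad\sum_{t\ge s}\omega(t,s)=O(s^\rho\log^3s).\tag{4}$$

The second bound follows from Lemma 1 by splitting the sum at $t=2s$.

## III. Game-Theoretic Setting

### A. Potential Game and General Assumptions

Agent $i$ chooses $a_i\in\mathbb R$ and has a utility $U_i$ with $\partial_iU_i=\partial_i\phi$.

**Assumption 1.** The gradient $\nabla\phi$ is bounded and $L$-Lipschitz, and $\phi(\mathbf a)\to-\infty$ as $\|\mathbf a\|\to\infty$.

**Assumption 2.** The coordinates $\xi_i^k(t)$ of the noise vectors $\boldsymbol\xi_i(t)\in\mathbb R^N$ are i.i.d. over $i,k,t$. They are bounded and centered, with variance $\sigma^2>0$.

Assumption 2 provides a number $\kappa_0>0$ such that

$$\Pr\{\xi_i^k(t)\ge2\kappa_0\}>0,\qquad\Pr\{\xi_i^k(t)\le-2\kappa_0\}>0.\tag{5}$$

**Definition 2.** A critical point $\mathbf a'$ is *repelling* if, for some symmetric positive definite matrix $Q$,

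$$(\nabla\phi(\mathbf a),Q(\mathbf a-\mathbf a'))\ge0\quad\text{for all $\mathbf a$ near }\mathbf a'.$$

It is *strongly repelling* if the right side can be replaced by $c\|\mathbf a-\mathbf a'\|^2$.

**Remark 1.** Assumption 4 of [1] requires every critical point other than a local maximum to be repelling. The inequality is printed there with the opposite sign. We use the sign required by the example and by the non-convergence theorem in that paper. It also assumes that the critical set has finitely many components, and our example has this property.

### B. Communication-Based Algorithm

The algorithm of [1] is the protocol (1), started from arbitrary deterministic vectors $\mathbf x_i(0)\in\mathbb R^N$, with

$$\mathbf e_i(t+1)=\gamma(t+1)\big[\partial_i\phi(\hat{\mathbf a}_i(t+1))\,\mathbf u_i+\boldsymbol\xi_i(t)\big],\qquad a_i(t+1)=[\hat{\mathbf a}_i(t+1)]_i.\tag{6}$$

The joint action is $\mathbf a(t)=(a_1(t),\dots,a_N(t))$. Let $\mathcal F_t$ be generated by the noise at times $0,\dots,t-1$. Both $\bar{\mathbf x}(t)$ and $\hat{\mathbf a}_i(t+1)$ are $\mathcal F_t$-measurable. Averaging over the agents gives

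$$\bar{\mathbf x}(t+1)=\bar{\mathbf x}(t)+\frac{\gamma(t+1)}N\Big[\nabla\phi(\bar{\mathbf x}(t))+\mathbf R(t)+\sum_i\boldsymbol\xi_i(t)\Big],\tag{7}$$

where $R_i(t)=\partial_i\phi(\hat{\mathbf a}_i(t+1))-\partial_i\phi(\bar{\mathbf x}(t))$.

Under Assumptions 1 and 2 we have $\|\mathbf e_i(t)\|\le C\gamma(t)$. Thus the disagreement bounds in (3) and (4) hold, and they also apply to $\|\mathbf R(t)\|$ and $\|\mathbf a(t+1)-\bar{\mathbf x}(t)\|$.

## IV. Trapping at a Local Minimum

### A. Main Result

**Theorem 3.** *Let $\rho>\nu/2$, and let the noise satisfy Assumption 2. There exist a deterministic graph sequence with window exponent $\rho$ and a game with $U_1=\dots=U_N=\phi$ such that:*

1. *$\phi$ satisfies Assumption 1, and its critical set consists of $\mathbf 0$ and a connected set of global maximizers;*
2. *$(\nabla\phi(\mathbf a),\mathbf a)\ge\|\mathbf a\|^2$ near $\mathbf 0$, so $\mathbf 0$ is a strongly repelling strict local minimum;*
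3. *for every initial state there is a constant $C$ for which*

$$\Pr\{\|\mathbf a(t)\|\le Ct^{-\nu/4}\text{ for all }t\ge1\}>0.$$

**Remark 2.** At the limit $\mathbf 0$, every small unilateral deviation strictly increases every agent's utility. If $\rho<\nu$, then by (4) the agents nevertheless reach consensus on every run. The probability in item 3 may be small. The proof shows, however, that capture from suitable states near $\mathbf 0$ at late times has probability tending to one.

### B. Proof of the Main Result

Fix $\beta\in(\nu/4,\nu/2)$ with $\nu-\beta<\rho$. The trap will have size of order $t^{-\beta}$. We construct the graphs and the potential, compute the drift over one cycle of graphs, and then prove confinement.

#### 1) The graphs

We use four graphs, each with all self-loops:

- $\mathsf K$ is complete.
- $\mathsf O$ has no other edges.
- In $\mathsf D$, agent $j$ sends to $1,\dots,j$.
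- In $\mathsf P$, each agent $j<N$ sends to $j$ and $j+1$.

The union of $\mathsf D$ and $\mathsf P$ is strongly connected. For $m\ge1$, consider the finite sequence

$$\mathsf W_m=\mathsf D^m(\mathsf P\,\mathsf D^m)^{N-2},$$

read from left to right, where powers denote repetition. It contains $N-1$ blocks $\mathsf D^m$.

**Lemma 2.** *Apply $\mathsf W_m$ to the weights $y_1=\dots=y_N=1$, and let $y_*(m)$ be the final weight of agent $N$. Then*

$$2^{-N}(N!)^{-m}\le y_*(m)\le4^N(N!)^{-m}.$$

*All weights that occur are at least $2^{m-N}(N!)^{-m}$, except possibly those of agent $N$ produced by the last block.*

*Proof.* Set $b_{k,0}=b_{0,r}=1$ and $b_{k,r}=k^{-m}b_{k-1,r-1}$. Explicitly,

$$b_{k,r}=\Big(\frac{k!}{\max\{k-r,0\}!}\Big)^{-m}.$$

These numbers are nonincreasing in both indices. We have $b_{N,N-1}=(N!)^{-m}$, and $b_{k,r}\ge(N!/2)^{-m}$ for all other pairs with $k\le N$ and $r\le N-1$.

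Under $\mathsf D$, agent $k$ keeps the fraction $1/k$ of her weight. Under $\mathsf P$, she obtains at least half the weight of agent $\max\{k-1,1\}$. By induction, $y_k\ge2^{1-r}b_{k-1,r-1}$ at the start of block $r$, and $y_k\ge2^{1-r}b_{k,r}$ throughout that block. This proves the lower bounds.

For the upper bound, put $Y_k=\sum_j\binom{j-1}{k-1}y_j$ and $Y_0=0$. Initially $Y_k=\binom Nk\le2^N$. The identity

$$\frac1j\sum_{i=1}^j\binom{i-1}{k-1}=\frac1k\binom{j-1}{k-1}$$

shows that $\mathsf D$ replaces $Y_k$ by $Y_k/k$. By Pascal's rule, $\mathsf P$ replaces $Y_k$ by at most $Y_k+Y_{k-1}$. Induction gives $Y_k\le2^{N+r-1}b_{k,r}$ after block $r$. Finally, $Y_N=y_N$. ∎

Choose $\eta>0$ so small that

$$\nu-\beta+(4^NN!)^2\,\eta\log N!<\rho.\tag{8}$$

For a large integer $\tau$, define

$$m=\Big\lfloor\frac{\log\big(\tau^{\nu-\beta}/\sqrt{\eta\log\tau}\big)}{\log N!}\Big\rfloor,\qquad q=\Big\lceil\big(\tau^{\nu-\beta}y_*(m)\big)^2\Big\rceil .\tag{9}$$

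Lemma 2 gives

$$4^{-N}\eta\log\tau\le q\le(4^NN!)^2\eta\log\tau+1 .$$

Both $m$ and $q$ have order $\log\tau$. We can therefore fix integers $M$ and $\tau_0$ such that, for all $\tau\ge\tau_0$, we have $m\ge1$, $\eta\log\tau\ge1$, and

$$\ell:=Mq\ge(N-1)(m+1)+q .$$

The *cycle* starting at time $\tau$ is the sequence

$$\mathsf K\;\mathsf W_m\;\mathsf O^q\;\mathsf K\cdots\mathsf K$$

of total length $\ell$. Use $\mathsf K$ before time $\tau_0$, and then concatenate cycles. Denote their starting times by $\tau_n$ and their lengths by $\ell_n$.

Any $m+q+1$ consecutive graphs that begin in a given cycle contain either $\mathsf K$, or both $\mathsf P$ and $\mathsf D$. By (8), the sequence has window exponent $\rho$.

#### 2) The potential

Let $\mathcal V$ be the vector space of functions

$$\chi(\mathbf z)=\|\mathbf z\|^2f(\mathbf z/\|\mathbf z\|),\qquad\chi(\mathbf 0)=0,$$

where $f$ is smooth on the unit sphere and has compact support in the open hemisphere $\{z_1<0\}$. Each $\chi$ has a Lipschitz gradient. Its Hessian is bounded and continuous away from $\mathbf 0$.

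For a standard Gaussian vector $\mathbf g$ in $\mathbb R^N$, define

$$\mathcal T\chi(\mathbf z)=\int_0^1\mathbb E\,\partial_N\chi(\mathbf z+\sqrt s\,\mathbf g)\,ds .$$

By dominated convergence, $\mathcal T\chi$ is $C^1$ and can be differentiated under the integral. It will describe the average reading of agent $N$ during the silent phase. The next lemma says that its linearization can be prescribed freely.

**Lemma 3.** *For all sufficiently small $\|\mathbf z\|$, the linear map $\chi\mapsto(\mathcal T\chi(\mathbf z),\nabla\mathcal T\chi(\mathbf z))$ from $\mathcal V$ to $\mathbb R^{N+1}$ is onto.*

*Proof.* It suffices to treat $\mathbf z=\mathbf 0$. Indeed, if the images of $N+1$ functions form a basis at $\mathbf 0$, they do so nearby by continuity.

Homogeneity and Gaussian integration by parts give

$$\mathcal T\chi(\mathbf 0)=\tfrac23\mathbb E[\chi(\mathbf g)g_N],\qquad\partial_j\mathcal T\chi(\mathbf 0)=\mathbb E\big[\chi(\mathbf g)(g_jg_N-\mathbb 1_{j=N})\big].$$

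Suppose that $p_0\mathcal T\chi(\mathbf 0)+(\mathbf p,\nabla\mathcal T\chi(\mathbf 0))=0$ for all $\chi\in\mathcal V$. Put $\mu_k=\mathbb E\|\mathbf g\|^k$ and pass to polar coordinates. Since $f$ is arbitrary,

$$\theta_N\big(\tfrac23\mu_3p_0+\mu_4(\mathbf p,\boldsymbol\theta)\big)-\mu_2p_N=0$$

for every unit vector $\boldsymbol\theta$ with $\theta_1<0$. Taking $\boldsymbol\theta=-\mathbf u_1$ gives $p_N=0$. The affine function in parentheses then vanishes on a nonempty open subset of the sphere. Such a subset lies in no hyperplane, so $p_0=0$ and $\mathbf p=\mathbf 0$. ∎

Let $H$ be the tridiagonal $N\times N$ matrix with $3$ on the diagonal and $-1$ next to it. Then $H\succeq I$. Put

$$H_\lambda=H+\lambda I,\qquad\lambda=\begin{cases}N\beta,&\nu=1,\\0,&\nu<1.\end{cases}$$

The vectors $H_\lambda^j\mathbf u_N$, $0\le j<N$, form a basis, since the first nonzero coordinate of the $j$th one has index $N-j$. The pole assignment theorem [19] states that, under this condition, $H_\lambda+\mathbf u_N\mathbf k^\top$ can be given any real monic characteristic polynomial of degree $N$ by a choice of $\mathbf k\in\mathbb R^N$. Choose $\mathbf k$ so that all its eigenvalues have negative real parts.

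The Neumann series shows that $H_\lambda^{-1}\mathbf u_N$ has positive coordinates. Put $\mathbf z^*=\alpha H_\lambda^{-1}\mathbf u_N$, with $\alpha>0$ small enough for Lemma 3. Choose $\chi\in\mathcal V$ with

$$\mathcal T\chi(\mathbf z^*)=-M\alpha,\qquad\nabla\mathcal T\chi(\mathbf z^*)=M\mathbf k .$$

The vector field

$$\mathbf F(\mathbf z)=H_\lambda\mathbf z+M^{-1}\mathcal T\chi(\mathbf z)\,\mathbf u_N\tag{10}$$

then vanishes at $\mathbf z^*$, and its Jacobian there is the stable matrix $H_\lambda+\mathbf u_N\mathbf k^\top$.

The support condition on $f$ gives a constant $B_0$ with $|\chi(\mathbf z)|\le B_0\min\{z_1,0\}^2$. Define

$$\phi_0(\mathbf z)=\tfrac12(\mathbf z,H\mathbf z)+\chi(\mathbf z)+B_0\min\{z_1,0\}^2 .$$

This function is positively homogeneous of degree two, has a Lipschitz gradient, and satisfies $\phi_0(\mathbf z)\ge\|\mathbf z\|^2/2$. By Euler's identity,

$$(\nabla\phi_0(\mathbf z),\mathbf z)=2\phi_0(\mathbf z)\ge\|\mathbf z\|^2 .$$

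The last term of $\phi_0$ does not depend on $z_N$. Hence

$$\nabla\phi_0(\mathbf z)=H\mathbf z\ \text{ if }z_1>0,\qquad\partial_N\phi_0(\mathbf z)=[H\mathbf z]_N+\partial_N\chi(\mathbf z)\ \text{ for all }\mathbf z.\tag{11}$$

Take a smooth function $\Theta$ on $[0,\infty)$ with $\Theta(v)=v$ for $v\le1$ and $\Theta(v)=-\sqrt v$ for $v\ge3$. Require also $\Theta'>0$ on $[0,2)$ and $\Theta'<0$ on $(2,\infty)$. Set

$$\phi(\mathbf a)=r_0^2\,\Theta\big(\phi_0(\mathbf a)/r_0^2\big).$$

Since $\|\nabla\phi_0\|^2\le C\phi_0$, the gradient of $\phi$ is Lipschitz and bounded by $Cr_0$. Choose $r_0>0$ so that $\|\nabla\phi\|\le\kappa_0$, with $\kappa_0$ from (5).

We have $\phi=\phi_0$ near $\mathbf 0$, and $\phi\to-\infty$ at infinity. The nonzero critical points form the set $\{\phi_0=2r_0^2\}$. This set is homeomorphic to a sphere and consists of global maximizers. Items 1 and 2 of Theorem 3 follow.

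#### 3) The drift over one cycle

Put

$$\varepsilon_n=\sigma\tau_n^{-\beta},\qquad\mathbf z(n)=\frac{\bar{\mathbf x}(\tau_n)}{\varepsilon_n},\qquad h_n=\frac{\gamma(\tau_n)\ell_n}{N}.$$

**Lemma 4.** *Let $\mathcal B$ be a compact subset of $\{z_1>0\}$. On the event $\{\mathbf z(n)\in\mathcal B\}$,*

$$\mathbb E[\mathbf z(n+1)-\mathbf z(n)\mid\mathcal F_{\tau_n}]=h_n\big(\mathbf F(\mathbf z(n))+o(1)\big),\qquad\|\mathbf z(n+1)-\mathbf z(n)\|\le\frac{Ch_n}{\varepsilon_n}.$$

*Moreover, $\|\hat{\mathbf a}_i(t)\|\le C\ell_n\varepsilon_n$ for all $i$ and $\tau_n<t\le\tau_{n+1}$. The error $o(1)$ is bounded by a deterministic sequence that tends to zero.*

*Proof.* Drop the index $n$ and write $\gamma=\gamma(\tau)$. Since $G(\tau)=\mathsf K$, we have $y_i(\tau+1)=1$ and $\mathbf w_i(\tau+1)=\varepsilon\mathbf z$ for every $i$. By column stochasticity, $\sum_i\|\mathbf w_i(t)-y_i(t)\varepsilon\mathbf z\|$ then grows by at most $C\gamma$ per step. Hence

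$$\|\hat{\mathbf a}_i(t)-\varepsilon\mathbf z\|\le\frac{C\ell\gamma}{y_i(t)},\qquad\tau<t\le\tau+\ell.\tag{12}$$

By (9), $\gamma(N!)^m\le C\varepsilon$. Lemma 2 and (12) therefore give $\|\hat{\mathbf a}_i(t)\|\le C\ell\varepsilon$. This tends to zero, so for large $n$ all estimates lie in the region where $\phi=\phi_0$.

Let $t_1=\tau+(N-1)(m+1)$ be the first time with graph $\mathsf O$. Unless $i=N$ and $t_1-m<t\le t_1+q$, Lemma 2 bounds the right side of (12) by $C\ell2^{-m}\varepsilon=o(\varepsilon)$.

For $t_1-m\le t<t_1+q$, agent $N$ hears only herself. Thus

$$\hat{\mathbf a}_N(t+1)=\hat{\mathbf a}_N(t)+\frac{\mathbf e_N(t)}{y_N(t)}.\tag{13}$$

Until time $t_1$, her weight decreases geometrically to $y_*=y_*(m)$. These increments therefore sum to $O(\gamma/y_*)$. By (9),

$$\frac{\sigma\gamma}{y_*}=\frac{\varepsilon}{\sqrt q}\big(1+O(1/q)\big),\tag{14}$$

so their sum is $o(\varepsilon)$. We conclude that

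$$\hat{\mathbf a}_i(t)=\varepsilon(\mathbf z+o(1))\quad\text{unless }i=N\text{ and }t_1<t\le t_1+q.\tag{15}$$

During the silent phase, (13) holds with $y_N(t)=y_*$. The gradient terms contribute at most $Cq(\gamma/y_*)\ell\varepsilon=o(\varepsilon)$ in total. Replacing each $\gamma(t)$ by $\gamma$ costs at most $Cq(\gamma/y_*)\ell/\tau=o(\varepsilon)$. Dropping the factor $1+O(1/q)$ in (14) costs $O(\varepsilon/\sqrt q)$. Hence, uniformly in $1\le k\le q$,

$$\hat{\mathbf a}_N(t_1+k)=\varepsilon\Big(\mathbf z+\frac{\boldsymbol\Sigma_k}{\sqrt q}+o(1)\Big),\qquad\boldsymbol\Sigma_k=\frac1\sigma\sum_{j=0}^{k-1}\boldsymbol\xi_N(t_1-1+j).\tag{16}$$

The random walk $\boldsymbol\Sigma_k$ is centered and independent of $\mathcal F_\tau$. By the central limit theorem and boundedness of second moments, $\boldsymbol\Sigma_k/\sqrt k$ converges to $\mathbf g$ in the Wasserstein-1 distance. Since $\partial_N\chi$ is Lipschitz, we obtain, uniformly in $\mathbf z$,

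$$\frac1q\sum_{k=1}^q\mathbb E\,\partial_N\chi\Big(\mathbf z+\frac{\boldsymbol\Sigma_k}{\sqrt q}\Big)=\frac1q\sum_{k=1}^q\mathbb E\,\partial_N\chi\big(\mathbf z+\sqrt{k/q}\,\mathbf g\big)+o(1)=\mathcal T\chi(\mathbf z)+o(1).$$

Now sum the increments of $\bar{\mathbf x}$ over the cycle. The additive noise has conditional mean zero. Using (11), (15), (16), the homogeneity of $\nabla\phi_0$ and $q/\ell=1/M$, we get

$$\mathbb E[\bar{\mathbf x}(\tau+\ell)-\bar{\mathbf x}(\tau)\mid\mathcal F_\tau]=h\varepsilon\big(H\mathbf z+M^{-1}\mathcal T\chi(\mathbf z)\mathbf u_N+o(1)\big).$$

Also $\|\bar{\mathbf x}(\tau+\ell)-\bar{\mathbf x}(\tau)\|\le Ch$. Finally,

$$\frac{\varepsilon_n}{\varepsilon_{n+1}}=\Big(1+\frac\ell\tau\Big)^\beta=1+h(\lambda+o(1)).$$

Together with (10), these relations prove both claims about $\mathbf z(n+1)-\mathbf z(n)$. ∎

#### 4) Confinement and capture

*Proof of Theorem 3.* It remains to prove item 3. The Jacobian of $\mathbf F$ at $\mathbf z^*$ is stable, so the Lyapunov equation provides a positive definite quadratic form $V$ in $\mathbf z-\mathbf z^*$ with $(\nabla V,\mathbf F)\le-cV$ near $\mathbf z^*$. Choose $\delta>0$ so that this inequality holds on $\mathcal B=\{V\le3\delta\}$, and so that $\mathcal B\subset\{z_1>0\}$.

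Write $V_n=V(\mathbf z(n))$. Since $\beta<\nu/2$,

$$h_n/\varepsilon_n^2=O(\tau_n^{2\beta-\nu}\log\tau_n)\tag{17}$$

tends to zero polynomially fast. This is where the threshold $\nu/2$ enters. On $\{V_n\le3\delta\}$, Lemma 4 gives

$$\mathbb E[V_{n+1}-V_n\mid\mathcal F_{\tau_n}]\le h_n(-cV_n+o(1)),\qquad|V_{n+1}-V_n|\le Ch_n/\varepsilon_n .$$

Set $\theta_n=\log^2\tau_n$ and $Z_n=\min\{1,e^{\theta_n(V_n-3\delta)}\}$. Because $\theta_n$ increases, $Z_{n+1}\le e^{\theta_n(V_{n+1}-3\delta)}$.

Let $n$ be large. If $V_n\le\delta$, then $V_{n+1}\le2\delta$ and $Z_{n+1}\le e^{-\delta\theta_n}$. If $\delta<V_n\le3\delta$, use (17) and the inequality $e^v\le1+v+v^2$ for $|v|\le1$ to obtain

$$\mathbb E[e^{\theta_n(V_{n+1}-V_n)}\mid\mathcal F_{\tau_n}]\le1-\tfrac12c\delta\theta_nh_n+C\theta_n^2h_n^2/\varepsilon_n^2\le1 .$$

In both cases $\mathbb E[Z_{n+1}\mid\mathcal F_{\tau_n}]\le Z_n+e^{-\delta\theta_n}$. At the first exit from $\mathcal B$ we have $Z=1$. Optional stopping therefore gives, on $\{V_n\le\delta\}$,

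$$\Pr\{\mathbf z(j)\notin\mathcal B\text{ for some }j\ge n\mid\mathcal F_{\tau_n}\}\le2\sum_{j\ge n}e^{-\delta\theta_j}.\tag{18}$$

The right side tends to zero as $n\to\infty$.

We next show that $\Pr\{V_n\le\delta\}>0$ for every large $n$. Fix the target $\mathbf p=\varepsilon_n\mathbf z^*$. For each $t<\tau_n$ and each coordinate $k$, require that all $\xi_i^k(t)\ge2\kappa_0$ if $[\bar{\mathbf x}(t)]_k\le p_k$, and that all $\xi_i^k(t)\le-2\kappa_0$ otherwise. By (5), this event has positive probability.

On this event, each coordinate of $\bar{\mathbf x}$ moves toward its target by an amount between $\kappa_0\gamma(t+1)$ and $C_0\gamma(t+1)$, for a constant $C_0$. Its distance $d(t)$ from the target satisfies

$$d(t+1)\le\max\{d(t)-\kappa_0\gamma(t+1),\;C_0\gamma(t+1)\}.$$

Since $\gamma(t)/\gamma(t+1)\to1$, the inequality $d(t)\le C_0\gamma(t)$ persists once it holds at a large time. Since $\sum_t\gamma(t)=\infty$ and the targets are bounded, it holds from some time on that does not depend on $n$. Thus $\|\mathbf z(n)-\mathbf z^*\|\le C\gamma(\tau_n)/\varepsilon_n$, and $V_n\le\delta$ for large $n$.

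Combining this with (18), we find an $n$ such that, with positive probability, $\mathbf z(j)\in\mathcal B$ for all $j\ge n$. On that event Lemma 4 gives $\|\mathbf a(t)\|\le Ct^{-\beta}\log t$ for $t>\tau_n$. The finitely many earlier actions are bounded by a deterministic constant. As $\beta>\nu/4$, item 3 follows. ∎

## V. Escaping from Local Minima

### A. Potentials with a Lipschitz Gradient

The following theorem shows that the constant $\nu/2$ in Theorem 3 cannot be lowered.

**Theorem 4.** *Let Assumptions 1 and 2 hold, and let the graphs have window exponent $\rho$. For every initial state:*

1. *if $\rho<(3\nu-1)/2$, then a.s. $\mathbf a(t)$ is bounded and all its limit points are critical;*
2. *if $\rho<\nu/2$, then $\Pr\{\mathbf a(t)\to\mathbf a'\}=0$ for every strongly repelling point $\mathbf a'$;*
3. *if $\rho<\nu-1/2$, the same holds for every repelling point $\mathbf a'$.*

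**Remark 3.** Note that $\nu/2<(3\nu-1)/2$. Suppose that every critical point other than a local maximum is strongly repelling, as in Theorem 3. Such points are isolated in the critical set, and the limit set of the process is connected. Hence, for $\rho<\nu/2$, all limit points are a.s. local maxima. For $\nu=1$, items 2 and 3 have the same range $\rho<1/2$.

*Proof.* Put $V(t)=\max\phi-\phi(\bar{\mathbf x}(t))$. By (7), the Lipschitz continuity of $\nabla\phi$ and Young's inequality,

$$\mathbb E[V(t+1)\mid\mathcal F_t]\le V(t)-\frac{\gamma(t+1)}{2N}\|\nabla\phi(\bar{\mathbf x}(t))\|^2+C\gamma(t+1)\|\mathbf R(t)\|^2+C\gamma(t+1)^2 .$$

By (4), the last two terms have a summable deterministic bound when $3\nu-2\rho>1$. Theorem 1 shows that a.s. $V(t)$ converges, so $\bar{\mathbf x}(t)$ is bounded, and

$$\sum_t\gamma(t+1)\|\nabla\phi(\bar{\mathbf x}(t))\|^2<\infty.\tag{19}$$

The series $\sum_t\gamma(t+1)\sum_i\boldsymbol\xi_i(t)$ also converges a.s. Hence, uniformly in $t'>t$,

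$$\|\bar{\mathbf x}(t')-\bar{\mathbf x}(t)\|\le C\sum_{t<s\le t'}\gamma(s)+o(1).$$

Suppose that $\|\nabla\phi(\bar{\mathbf x}(t))\|\ge2b>0$ at arbitrarily large times. After each sufficiently late such time, the gradient norm stays above $b$ on a stretch whose step sizes sum to at least a fixed positive constant. This contradicts (19). So $\nabla\phi(\bar{\mathbf x}(t))\to\mathbf 0$, and item 1 follows from $\mathbf a(t+1)-\bar{\mathbf x}(t)\to\mathbf 0$.

For items 2 and 3, apply Theorem 2 to $\mathbf X(t)=\bar{\mathbf x}(t)-\mathbf a'$, with the inner product $\langle\mathbf z,\mathbf z'\rangle=(\mathbf z,Q\mathbf z')$. By (4), we may take any $b<\nu-\rho$. We can choose $b>\nu/2$ when $\rho<\nu/2$, and $b>1/2$ when $\rho<\nu-1/2$. ∎

### B. Potentials with Continuous Second Derivatives

Let $\mathcal U$ be the set of points near which $\phi$ is $C^2$ and at which its Hessian has a positive eigenvalue.

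**Theorem 5.** *Let Assumptions 1 and 2 hold.*

1. *If the graphs have window exponent $\rho<\nu$, then, for every initial state, a.s. $\mathbf a(t)$ does not converge to a point of $\mathcal U$.*
2. *For every $\rho>\nu$ there is a graph sequence with window exponent $\rho$ under which $\mathbf a(t)$ is a.s. unbounded, for every such game and every initial state.*

**Remark 4.** Item 1 shows that, for $\nu/2<\rho<\nu$, the potential in Theorem 3 cannot be $C^2$ near its minimum. In this range the error $\mathbf R(t)$ may be too large for Theorem 2. We instead compare two coupled runs, an idea used for centralized saddle escape in [20].

*Proof of item 1.* Fix $\mathbf a'\in\mathcal U$, and let $H$ now denote the Hessian at $\mathbf a'$. Write $\mathbf v=\mathbf v^++\mathbf v^-$ for the decomposition along the positive and nonpositive eigenspaces of $H$. Let $2N\mu$ be the smallest positive eigenvalue. Choose $k$ with $\mathbf u_k^+\ne\mathbf 0$, and put

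$$B=\frac2{\|\mathbf u_k^+\|},\qquad\eta=\frac{\mu}{2(B+1)}.$$

Take an open ball $\mathcal B$ around $\mathbf a'$ on which $\|\nabla^2\phi-H\|\le\eta$. For a fixed $T$, let $\mathcal E$ be the event that $\hat{\mathbf a}_i(t)\in\mathcal B$ for all $i$ and all $t\ge T$. Countably many such balls cover $\mathcal U$, and the estimates reach consensus by (4). It therefore suffices to prove $\Pr(\mathcal E)=0$.

For $s>T$, form a second run by replacing the single variable $\xi=\xi_1^k(s-1)$ with an independent copy $\tilde\xi$. Mark this run with tildes. We claim that, for all large $s$,

$$\mathcal E\cap\tilde{\mathcal E}\cap\{\xi\ne\tilde\xi\}=\emptyset.\tag{20}$$

Suppose that all three events occur. For $t\ge s$, let $\boldsymbol\Delta(t)$ be the difference between the average states of the two runs, and put

$$D(t)=\max_i\big\|\hat{\mathbf a}_i(t+1)-\tilde{\hat{\mathbf a}}_i(t+1)-\boldsymbol\Delta(t)\big\|.$$

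Both sequences are bounded, because $\bar{\mathbf x}(t)$ is a convex combination of the $\hat{\mathbf a}_i(t+1)$. The vector $\boldsymbol\Delta(s)$ is a nonzero multiple of $\mathbf u_k$. By the mean value theorem,

$$\boldsymbol\Delta(t+1)=\Big(I+\frac{\gamma(t+1)}NH\Big)\boldsymbol\Delta(t)+\gamma(t+1)\mathbf r(t),\qquad\|\mathbf r(t)\|\le\eta\|\boldsymbol\Delta(t)\|+LD(t).$$

Put $Z=B\|\boldsymbol\Delta^+\|-\|\boldsymbol\Delta^-\|$, so that $Z(s)\ge\|\boldsymbol\Delta(s)\|$. For large $s$, the matrix above expands the positive subspace by a factor of at least $1+2\mu\gamma(t+1)$, and does not expand its complement. Consequently,

$$Z(t+1)\ge(1+\mu\gamma(t+1))Z(t)+\gamma(t+1)\Big[\frac\mu2\|\boldsymbol\Delta(t)\|-(B+1)LD(t)\Big].$$

Let $\pi(t)=\prod_{s<v\le t}(1+\mu\gamma(v))^{-1}$. Then $\pi(t)$ decreases to zero and $\sum_{t\ge s}\gamma(t+1)\pi(t+1)=1/\mu$. Hence the sums

$$I_\Delta=\sum_{t\ge s}\gamma(t+1)\pi(t+1)\|\boldsymbol\Delta(t)\|,\qquad I_D=\sum_{t\ge s}\gamma(t+1)\pi(t+1)D(t)$$

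are finite. Multiplying the inequality for $Z$ by $\pi(t+1)$ and summing gives

$$\|\boldsymbol\Delta(s)\|+\frac\mu2I_\Delta\le(B+1)L\,I_D.\tag{21}$$

On the other hand, both runs use the same graphs, so (2) gives

$$D(t)\le\sum_{v=s}^t\omega(t,v)\,e(v),\qquad e(v)=\sum_j\|\mathbf e_j(v)-\tilde{\mathbf e}_j(v)\|.$$

Here $e(s)=N\|\boldsymbol\Delta(s)\|$, and $e(v)\le NL\gamma(v)(\|\boldsymbol\Delta(v-1)\|+D(v-1))$ for $v>s$. By (4) and $\rho<\nu$,

$$\epsilon_s:=\sup_{v\ge s}\sum_{t\ge v}\gamma(t+1)\omega(t,v)\to0 .$$

Exchanging the order of summation and using the monotonicity of $\pi$, we obtain

$$I_D\le\epsilon_s\big(N\|\boldsymbol\Delta(s)\|+NL(I_\Delta+I_D)\big).$$

For large $s$ this contradicts (21), which proves (20).

Given $\epsilon>0$, choose $s$ so large that (20) holds and some $\mathcal A\in\mathcal F_{s-1}$ satisfies $\Pr(\mathcal E\triangle\mathcal A)\le\epsilon$. The event $\mathcal A$ involves neither $\xi$ nor $\tilde\xi$. Therefore $\Pr(\tilde{\mathcal E}\triangle\mathcal A)\le\epsilon$ as well, and (20) yields

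$$\Pr(\mathcal A)\Pr\{\xi\ne\tilde\xi\}\le2\epsilon .$$

The second factor is a fixed positive number. Letting $\epsilon\to0$ gives $\Pr(\mathcal E)=0$. ∎

*Proof of item 2.* Concatenate the cycles $\mathsf K\,\mathsf W_m$, where the cycle starting at $\tau$ uses $m=\lceil\rho\log(\tau+2)/\log N!\rceil$. Windows of length $m+1$ are strongly connected, so the sequence has window exponent $\rho$.

At the last time $t$ of a cycle, $y_N(t)=Ny_*(m)\le Ct^{-\rho}$ by Lemma 2. Equation (13) gives

$$|a_N(t+1)-a_N(t)|\ge c\,t^{\rho-\nu}\,\big|\partial_N\phi(\hat{\mathbf a}_N(t))+\xi_N^N(t-1)\big| .$$

By (5), given $\mathcal F_{t-1}$, the last factor is at least $2\kappa_0$ with probability bounded away from zero. By the conditional Borel–Cantelli lemma, this a.s. happens in infinitely many cycles. ∎

## VI. Windows of Fixed Length

The construction also gives a lower bound under the original connectivity assumption of [1], in which $S(t)\equiv S$.

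**Theorem 6.** *Let Assumption 2 hold, let $0<\epsilon<2/\nu$, and fix an initial state.*

1. *There are a game satisfying items 1 and 2 of Theorem 3 and constants $p,C>0$ with the following property. For every large $S$, some $S$-strongly connected sequence satisfies*

$$\Pr\big\{\|\mathbf a(t)\|\le Ct^{-\nu/4}\text{ for all }1\le t\le(N!)^{(2/\nu-\epsilon)S}\big\}\ge p.$$

2. *Let $\nu<1$, let Assumption 1 hold, and let $\mathbf a'$ be strongly repelling. Put $T=\lceil(N!)^{(2/\nu+\epsilon)S}\rceil$. There is an $r>0$ such that, uniformly over $S$-strongly connected sequences,*

$$\Pr\{\|\mathbf a(t)-\mathbf a'\|\le r\text{ for all }T\le t\le2T\}\to0\qquad\text{as }S\to\infty.$$

*Proof.* For item 1, apply Theorem 3 with $1/\rho=2/\nu-\epsilon/2$. Put $T=\lfloor(N!)^{(2/\nu-\epsilon)S}\rfloor$. For large $S$, the resulting sequence satisfies $S(T)\le S$. Replace all its graphs after time $T$ by $\mathsf K$. The new sequence is $S$-strongly connected, and the run up to time $T$ is unchanged.

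For item 2, write $\gamma=\gamma(T)$. We have $\Lambda\le T^{\nu/2-\epsilon'}$ for some $\epsilon'>0$ and all large $S$. By (3), both $\|\mathbf R(t)\|$ and $\|\mathbf a(t+1)-\bar{\mathbf x}(t)\|$ are $o(\sqrt\gamma)$ for $T\le t\le2T$.

Choose $r$ so that the strong repulsion inequality holds within distance $2r$ of $\mathbf a'$. Put $V(t)=(\bar{\mathbf x}(t)-\mathbf a',Q(\bar{\mathbf x}(t)-\mathbf a'))$. While $\bar{\mathbf x}(t)$ is in this ball, (7), Young's inequality and $\sigma>0$ give

$$\mathbb E[V(t+1)-V(t)\mid\mathcal F_t]\ge c_1\gamma\,(V(t)+\gamma),\qquad(V(t+1)-V(t))^2\le C_1\gamma^2(V(t)+\gamma).$$

The constants do not depend on $S$. Let $B=\max\{1,2C_1/c_1\}$. Since $\log(1+v)\ge v-v^2$ for $|v|\le1/2$, the process $\log(V(t)+B\gamma)$ has conditional mean increment at least

$$\Big(c_1-\frac{C_1}B\Big)\gamma\,\frac{V(t)+\gamma}{V(t)+B\gamma}\ge\frac{c_1\gamma}{2B}.$$

Up to and including the exit from the ball, this process stays in an interval of length $O(\log T)$. By optional stopping, the probability that $\bar{\mathbf x}(t)$ remains in the ball for $T\le t<2T$ is $O(T^{\nu-1}\log T)$. For large $S$, this event contains the one in the statement. ∎

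## VII. Conclusion

For potentials with a Lipschitz gradient, the communication-based algorithm of [1] avoids strongly repelling minima when the window exponent is below $\nu/2$. Above this value it can converge to such a minimum, whichever bounded centered nondegenerate i.i.d. noise is used. For the step size $1/t$, the results give three regimes.

| Window exponent | Behavior |
|---|---|
| $\rho<1/2$ | The actions approach the critical set and avoid each repelling point. |
| $1/2<\rho<1$ | The actions approach the critical set. A strongly repelling minimum can trap them, but only if the potential is not $C^2$ near it. |
| $\rho>1$ | The actions can be unbounded. |

The boundary case $\rho=\nu/2$ is not settled here. For $\nu<1$, two further questions remain open. The threshold for points that are repelling but not strongly repelling is only shown to be at least $\nu-1/2$, and convergence to the critical set is not established for $(3\nu-1)/2\le\rho<\nu$.
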